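# Strong NP-Hardness of the Noah's Ark Problem and the Role of Tree Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Noah's Ark Problem (NAP) asks which of $n$ species to protect, within a budget, so as to maximize expected phylogenetic diversity. Earlier hardness proofs use exponentially large numbers, and it has been open whether NAP has a pseudopolynomial algorithm. We show that it has none unless P = NP. The problem is NP-hard with unit costs, on binary ultrametric trees with positive, polynomially bounded integer branch lengths, and with probabilities of $O(\log n)$ decimal digits. On such instances it is also W[1]-hard in the number of distinct probabilities.

We then relate the exact complexity to the shape of the tree. Let $\kappa$ be the largest number for which the tree has $\kappa$ disjoint clades of at least $\kappa$ leaves each. We solve NAP in time $U^{O(\kappa^2\log n)}$, where $U$ bounds $n$, the budget, the integer branch lengths and the common denominator of the probabilities. If branches of length zero are allowed, NAP is strongly NP-hard on every efficiently constructible sequence of shapes with $\kappa\ge n^{\Omega(1)}$. Under the Exponential Time Hypothesis, it has no quasi-polynomial algorithm on any such sequence with $\kappa\ge(\log n)^{\omega(1)}$.

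## 1 Introduction

### 1.1 Motivation

Phylogenetic diversity (PD) values a set of species by the evolutionary history that it represents [6]. Weitzman's Noah's Ark Problem [16] turns this measure into a planning question: given the cost of protecting each species and the effect on its chance of survival, how should a budget be spent?

NAP contains Knapsack and so is NP-hard. This says little about conservation data, because Knapsack is easy when its numbers are small, and costs, divergence times and extinction risks are known to only a few digits. If protection guarantees survival, a small budget does make NAP tractable [14]. The question is whether small numbers also suffice when protection can fail.

In Section 2 we prove that they do not, unless P = NP. This holds even when all projects cost the same and the tree is fully resolved and clock-like. In Section 3 we identify a parameter of the tree shape that governs the difficulty. We give an exact algorithm for the case where the parameter is small. Allowing branches of length zero, we also embed hard instances in *every* shape on which it is large, including almost all Yule–Harding trees.

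### 1.2 Definitions

We use the model of Hickey, Carmi, Maheshwari and Zeh [10]. The tree $\mathcal T$ is rooted and binary, its $n\ge2$ leaves are the species, and each edge $e$ has a length $\lambda(e)\ge0$. We attach an edge of length 0 above the root, and ignore it when we say that lengths are positive.

The leaves below $e$ form the set $C_e$. The *clade* of $e$ consists of $e$ and everything below it. An edge incident to a leaf is *pendant*. The *height* $h$ is the largest number of non-pendant edges above a leaf. The tree is a *caterpillar* if its non-pendant edges lie on one root-to-leaf path, and *ultrametric* if all leaves are equally far from the root. Its *shape* is the tree without numerical data.

Species survive independently. Species $i$ survives with probability $b_i$ if it is protected, at cost $c_i$, and with probability $a_i\le b_i$ otherwise. For a protected set $S$, let $Q_e(S)$ be the probability that all of $C_e$ dies out. Then

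$$\mathbb E(PD\mid S)=\sum_e\lambda(e)-L(S),\qquad L(S)=\sum_e\lambda(e)\,Q_e(S).$$

NAP asks for a set of cost at most $B$ that maximizes $\mathbb E(PD\mid S)$, or equivalently minimizes the *loss* $L(S)$.

Costs and lengths are non-negative integers, and all probabilities are multiples of $1/N$ for one integer $N$. Put $U=\max\{n,B,N,\max_e\lambda(e)\}$. An algorithm is *pseudopolynomial* if it takes time $U^{O(1)}$, and *quasi-polynomial* if it takes time $2^{(\log U)^{O(1)}}$. *Strongly NP-hard* means NP-hard with $U\le n^{O(1)}$.

The *breadth* $\kappa(\mathcal T)$ is the largest $\kappa$ such that $\mathcal T$ has $\kappa$ disjoint clades with at least $\kappa$ leaves each. Caterpillars have breadth 1, and complete binary trees have breadth $\Theta(\sqrt n)$. ETH stands for the Exponential Time Hypothesis.

### 1.3 Related Work

Greedy algorithms solve several special cases of NAP [9, 13, 15]. Pardi and Goldman [14] solve the case $b_i=1$ in time $O(nB^2)$. For general probabilities, Hickey et al. [10] gave the approximation scheme NAPX. They conjectured that the exact problem stays NP-hard when $B$ is polynomial in $n$.

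Komusiewicz and Schestag [12] studied a generalization with several projects per species. They gave an algorithm whose exponent is linear in the number of distinct costs and probabilities. Section 6 of their preprint poses three questions:

1. Is the problem weakly or strongly NP-hard?
2. Is it fixed-parameter tractable in the number of distinct costs and probabilities?
3. Is it NP-hard with unit costs?

Van Iersel, Jones, Schestag, Scornavacca and Weller [11] answered the third question, and so proved the conjecture of [10]. Theirs is the closest work to ours. They balance the loss on one edge against logarithms stored in the pendant edges, so that strict convexity tests whether a product equals a target. We use this idea too. Their logarithms need polynomially many bits, so their proof leaves room for a pseudopolynomial algorithm. Theorem 1 answers the first two questions, already for NAP itself.

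Wojtczak [17] showed that rational versions of Knapsack are strongly NP-hard, by using many different denominators. That device is unavailable here, since our probabilities share one small denominator. Our Lemma 3 instead adapts the digit extraction used for numeration in a rational base [2]. Lemma 1 is a standard encoding of cliques by sums, in the spirit of [1]. The algorithm of Section 3.1 uses Gusfield's halving argument for parametric shortest paths [8], which was applied to compositions of monotone functions in [7].

## 2 Strong NP-Hardness

### 2.1 Description

The reduction has three steps. We first encode a vector equation as an equation between products of extinction probabilities. We then test that equation on a caterpillar with real branch lengths. Finally we simulate each real length, to exponential accuracy, by a path of edges with small integer lengths.

An instance of **Vector Sum** consists of nonzero vectors $v_1,\dots,v_\ell\in\mathbb Z_{\ge0}^k$, a target $t\in\mathbb Z_{>0}^k$ and an integer $1\le s\le\ell$. A *solution* is a set $J$ of $s$ indices with $\sum_{j\in J}v_j=t$. Entries are written in unary, and $V$ denotes the sum of all entries of the $v_j$ and of $t$. Thus $V\ge\max\{2,k,\ell\}$.

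**Lemma 1.** *Vector Sum is NP-hard, and W[1]-hard with parameter $k$. Under ETH it has no $f(k)V^{o(k)}$ algorithm for any computable $f$.*

*Proof.* The corresponding statements hold for finding a $K$-clique in a graph that is properly coloured with $K\ge2$ colours [4, Chapters 13 and 14]. Number the vertices $1,\dots,n'$ and use four coordinates for each colour. All entries not listed below are zero.

- A vertex $y$ has the entries $\bigl(1,\,0,\,(K-1)(n'-y),\,(K-1)(n'^2-y^2)\bigr)$ at its colour.
- An edge has the entries $(0,1,y,y^2)$ at the colour of each endpoint $y$.
- The target is $\bigl(1,\,K-1,\,(K-1)n',\,(K-1)n'^2\bigr)$ at every colour, and $s=K+\binom K2$.

The vertices and edges of a clique form a solution. Conversely, a solution contains one vertex $y$ of each colour and $K-1$ edges that meet this colour. The endpoints of these edges in that colour have mean $y$ and mean square $y^2$, so they all equal $y$. The chosen edges therefore form a $(K-1)$-regular graph on $K$ vertices. Finally, $k=4K$ and $V$ is polynomial in the size of the graph. ∎

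**Parameters.** Fix an instance of Vector Sum. Let $Z$ be the least power of ten that is at least $Z_0V^2$, where $Z_0$ is a sufficiently large absolute constant. Asymptotic notation in the constructions refers to $Z\to\infty$ and is uniform over instances. Put

$$m=2V+1,\quad r=4V,\quad N=Z^{100},\quad M=N^2,$$

$$w=Z^{-3},\quad u=Z^{-10},\quad \nu=Z^{-30},\quad \tau=r(w+u).$$

Every species that we construct has $a_i=0$ and $c_i=1$. Its *weight* is $\omega_i=-\ln(1-b_i)$. For a set $A$ of species we write $\omega(A)=\sum_{i\in A}\omega_i$ and $Q(A)=e^{-\omega(A)}$.

For all large $y$, the interval $[y-y^{0.525},y]$ contains a prime [3]. Hence there are distinct primes $\pi_0,\dots,\pi_k$ within $Z^{54}$ of $Ne^{-(w+u)}$. Trial division finds them in time polynomial in $V$.

**Main species.** Index $j$ is represented by a set $X_j=\mathrm{On}_j\cup\mathrm{Off}_j$ of $2r$ *main* species.

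- $\mathrm{On}_j$ has $r$ species of nominal weight $w+u$. For $1\le y\le k$, exactly $(v_j)_y$ of them have *type* $y$, and the others have type 0. A species of type $y$ has $1-b_i=\pi_y/N$.
- $\mathrm{Off}_j$ has $r-1$ species of nominal weight $w$ and one of nominal weight $w+ru-\nu$. Their probabilities are the ones given by these weights, rounded to multiples of $1/N$.

Each weight is within $Z^{-40}$ of its nominal value. There are $p=2\ell r\le Z/10$ main species. For $J\subseteq\{1,\dots,\ell\}$ put

$$S_J=\bigcup_{j\in J}\mathrm{On}_j\ \cup\ \bigcup_{j\notin J}\mathrm{Off}_j .$$

We call these sets *regular*. Each has $\ell r$ elements.

**Lemma 2.**

*(i) We have $\omega(\mathrm{On}_j)=\tau+o(\nu)$ and $\omega(\mathrm{Off}_j)=\tau-\nu+o(\nu)$. Every other $A\subseteq X_j$ has $|\omega(A)-\tau|\ge u/2$.*

*(ii) There is an explicit number $W^*=o(1)$ such that $|\omega(S_J)-W^*|\le2\ell\nu$ for all $J$. This distance is zero if $J$ is a solution, and at least $N^{-V}$ otherwise.*

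*Proof.* Passing to nominal weights changes each sum below by $O(Z^{-39})=o(\nu)$.

(i) The first two claims are immediate. If $|A|\ne r$, the nominal weight of $A$ differs from $\tau$ by at least $w-ru>u$. Now let $|A|=r$, and let $d=|A\cap\mathrm{On}_j|$. If $A$ omits the heavy species of $\mathrm{Off}_j$, its nominal weight is $\tau-(r-d)u$, and $d<r$ unless $A=\mathrm{On}_j$. If it contains that species, its nominal weight is $\tau+du-\nu$, and $d>0$ unless $A=\mathrm{Off}_j$.

(ii) Let $W^*$ be the total weight of $\ell-s$ copies of $\mathrm{Off}_1$, of $t_y$ species of each type $y\ge1$, and of $sr-\sum_yt_y$ species of type 0. Then $\omega(S_J)-W^*=(|J|-s)\nu+o(\nu)$. This gives the upper bound and settles the case $|J|\ne s$.

If $|J|=s$, put $(d_1,\dots,d_k)=\sum_{j\in J}v_j-t$ and $d_0=-\sum_{y\ge1}d_y$. Then

$$W^*-\omega(S_J)=\ln\prod_{y=0}^k\pi_y^{d_y}.$$

The positive exponents sum to at most $V$, and so do the absolute values of the negative ones. The product is thus a ratio of two integers in $[1,N^V]$. By unique factorization these integers are equal exactly when $J$ is a solution. Otherwise their logarithms differ by at least $N^{-V}$. ∎

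**Helpers.** Attaching a protected species to an edge discounts the loss on the part of the edge above it. With survival probability $1/2$, such species would let us write a length in binary. However, they would also make the loss on all higher edges exponentially small. We therefore use *helper* species that almost never survive. A helper has $b_i=\delta$, where

$$\delta=3w+1/N,\qquad x=1-\delta .$$

The integer $xN$ ends in the digit 9, so it is coprime to $N$. We use at most $Z^2$ helpers, so their combined discount factor is $1-o(1)$. Even so, $m$ of them give accuracy $N^{-m}$.

**Lemma 3.** *Let $\xi$ be real, and let $I_1,\dots,I_m$ be sets of $N$ consecutive integers. There are $z_d\in I_d$ for $1\le d\le m$, and an integer $z_0$, such that*

$$\Bigl|\sum_{d=0}^mz_dx^d-\xi\Bigr|\le N^{-m}.$$

*They can be computed in polynomial time from an approximation of $\xi$ to within $N^{-m}/2$.*

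*Proof.* Round the approximation to the nearest multiple $\xi_m$ of $N^{-m}$. For $d=m,\dots,1$, suppose that $N^d\xi_d$ is an integer. Since $xN$ is invertible modulo $N$, some $z_d\in I_d$ satisfies $z_d(xN)^d\equiv N^d\xi_d\pmod N$. Then $\xi_{d-1}=\xi_d-z_dx^d$ is a multiple of $N^{-(d-1)}$. Finally take $z_0=\xi_0$. ∎

All real numbers used below are given by explicit formulas involving arithmetic, logarithms and exponentials, and no divisor is smaller than $1/N$. They can therefore be computed to the required accuracy in polynomial time.

### 2.2 A Caterpillar with Real Lengths

Let $\varphi(z)=e^{-z}-1+z$. For $|z|\le1$ we have $z^2/3\le\varphi(z)\le z^2$, and all our arguments of $\varphi$ lie in this range. For every $\beta$,

$$Q(A)=e^{-\beta}\bigl(\varphi(\omega(A)-\beta)+1+\beta-\omega(A)\bigr).\tag{1}$$

So, up to a function that is affine in the indicator vector of $A$, the loss on an edge is a penalty for missing a target weight $\beta$ of our choice.

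We want only the total weight to be tested. In a binary tree with positive lengths, however, the intermediate edges also penalize partial sums, and these penalties far exceed $N^{-2V}$. The next lemma chooses the lengths so that the unwanted terms telescope.

Number the main species $1,\dots,p$ in the order $\mathrm{On}_1,\mathrm{Off}_1,\dots,\mathrm{On}_\ell,\mathrm{Off}_\ell$, and write $[i]=\{1,\dots,i\}$.

**Lemma 4.** *There are explicit reals $\lambda_1,\dots,\lambda_p\in[\nu,1]$, $\rho_1,\dots,\rho_p\in[-1,1]$ and $\rho_0$ such that*

$$F(S)=\sum_{i=1}^p\lambda_i\,Q(S\cap[i])+\sum_{i\in S}\rho_i+\rho_0$$

*is zero if $S=S_J$ for a solution $J$, and is at least $\gamma=N^{-2V}/3$ for every other $S\subseteq[p]$.*

*Proof.* For $A\subseteq X_j$, let $G(A)$ be the sum of $Q(A\cap[i])$ over the indices $2r(j-1)<i<2rj$. We call these the *short* indices of $j$. By Lemma 2(i),

$$Q(\mathrm{Off}_j)-Q(\mathrm{On}_j)=(1+o(1))\,\nu .$$

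Also $1-Q(A)=(1+o(1))|A|w$, and $\sum_{d=1}^{2r-1}\bigl(\min(d,r)-\max(d-r,0)\bigr)=r^2$. Hence

$$G(\mathrm{Off}_j)-G(\mathrm{On}_j)=(1+o(1))\,r^2w .$$

It follows that

$$\varepsilon_j=j\cdot\frac{Q(\mathrm{Off}_j)-Q(\mathrm{On}_j)}{G(\mathrm{Off}_j)-G(\mathrm{On}_j)}$$

lies in $[\nu,Z^{-27}]$. By this choice, the number $\alpha_j=jQ(A)-\varepsilon_jG(A)$ is the same for $A=\mathrm{On}_j$ and $A=\mathrm{Off}_j$. It satisfies $j-o(1)\le\alpha_j\le j$. Put $\alpha_{\ell+1}=\ell+1$.

We set $\lambda_i=\varepsilon_j$ for the short indices of $j$, and $\lambda_{2rj}=\alpha_{j+1}-j=1-o(1)$.

Let $S$ be regular, and put $P_j=Q(S\cap[2rj])$. In the sum $\sum_i\lambda_iQ(S\cap[i])$, the short indices of $j$ contribute

$$P_{j-1}\,\varepsilon_j\,G(S\cap X_j)=jP_j-\alpha_jP_{j-1}.$$

The index $2rj$ contributes $(\alpha_{j+1}-j)P_j$. Together they give $\alpha_{j+1}P_j-\alpha_jP_{j-1}$, and so

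$$\sum_{i=1}^p\lambda_iQ(S\cap[i])=(\ell+1)\,Q(S)-\alpha_1\qquad\text{for regular }S.\tag{2}$$

For arbitrary $S\subseteq[p]$, define

$$F_0(S)=\sum_{i\text{ short}}\lambda_iQ(S\cap[i])+\sum_{j=1}^\ell\lambda_{2rj}\,e^{-j\tau}\varphi\bigl(\omega(S\cap[2rj])-j\tau\bigr).$$

By (1), this function has the form required of $F$, with coefficients $\rho_i=o(1)$ for $i\ge1$. All its terms are non-negative.

If $S$ is regular, each argument of $\varphi$ is at most $2\ell\nu$ in absolute value, so $F_0(S)=O(Z^{-26})$. If $S$ is not regular, take the first $j$ with $S\cap X_j\notin\{\mathrm{On}_j,\mathrm{Off}_j\}$. The $j$th argument of $\varphi$ has absolute value at least $u/2-2\ell\nu\ge u/3$, so $F_0(S)\ge Z^{-21}$.

Now let $\Phi(S)=(\ell+1)e^{-W^*}\varphi(\omega(S)-W^*)$. By (1) and (2), $F_0-\Phi$ agrees with an affine function on regular sets. Hence there are numbers $\eta_j$ such that

$$F_0(S_J)-\Phi(S_J)=\eta_0+\sum_{j\in J}\eta_j\qquad\text{for all }J.$$

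Both $F_0$ and $\Phi$ are $O(Z^{-26})$ on regular sets. Taking $J=\emptyset$ and $J=\{j\}$ shows that every $\eta_j$ is $O(Z^{-26})$.

To obtain $F(S)$ from $F_0(S)$, subtract $\eta_0$, and subtract $\eta_j$ whenever $S$ contains the first species of $\mathrm{On}_j$. On sets that are not regular, $F\ge Z^{-21}-O(Z^{-25})>\gamma$. On regular sets $F=\Phi$, and Lemma 2(ii) completes the proof. ∎

### 2.3 Small Integer Lengths

**Theorem 1.** *Deciding whether some set of cost at most $B$ has $\mathbb E(PD\mid S)\ge D$ is NP-complete, even if all of the following hold:*

*(a) every species has $c_i=1$ and $a_i=0$;*

*(b) the tree is binary and ultrametric, with positive integer lengths;*

*(c) each $b_i$ is a positive multiple of $1/N$, where $N$ is a power of ten;*

*(d) $N$, the lengths and the integer $D$ are bounded by a fixed polynomial in $n$.*

*On these instances the problem is W[1]-hard in the number $\sigma$ of distinct values $b_i$. Under ETH it has no $f(\sigma)n^{o(\sigma)}$ algorithm for any computable $f$. All of this remains true if (b) is replaced by the condition that the tree is binary and every length equals 1.*

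*Proof.* The objective can be evaluated exactly in polynomial time, so the problem is in NP. We reduce from Vector Sum.

*The shape.* Start with a caterpillar whose non-pendant edges below the root are $f_0,\dots,f_p$, from bottom to top. Two helpers lie below $f_0$. Main species $i$ is attached between $f_{i-1}$ and $f_i$. The root joins $f_p$ to one more helper.

Subdivide each $f_i$ at $m$ points and each main pendant edge at $m+1$ points, and attach a new helper at every such point. There are fewer than $Z^2$ species in all. The budget is $\ell r$ plus the number of helpers. Every leaf will be at distance $H=N^3$ from the root. In choosing lengths, we consider sets that consist of all helpers and some $S\subseteq[p]$.

*The edges $f_i$.* Take $\lambda_1,\dots,\lambda_p$ from Lemma 4, and a number $\lambda_0\in[1,2]$ to be fixed later. Let $n_i$ be the number of helpers below the lowest piece of $f_i$. If the pieces have lengths $z_0,\dots,z_m$ from the bottom up, their total loss is

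$$Q(S\cap[i])\;x^{n_i}\sum_{d=0}^mz_dx^d .$$

Apply Lemma 3 with $\xi=M\lambda_ix^{-n_i}$ and $I_d=\{1,\dots,N\}$. The loss is then within $N^{-m}$ of $M\lambda_iQ(S\cap[i])$. Since $mN=o(M\nu)$, the length $z_0$ is positive. The pieces have total length at most $3M$.

*The main pendant edges.* To put species $i$ at distance $H$ from the root, its subdivided pendant edge must have a prescribed integer length $H_i=H-O(ZM)$. Suppose that its helpers are attached at distances $y_0>y_1>\dots>y_m$ from its upper end. The loss on this path is then

$$Q(S\cap\{i\})\Bigl(H_i-\delta\sum_{d=0}^my_dx^d\Bigr).\tag{3}$$

Indeed, the helper at $y_d$ lowers the discount factor from $x^d$ to $x^{d+1}$ on the portion of length $y_d$ above it.

We want the bracket in (3) to approximate

$$\mu_i=\frac{R-M\rho_i}{b_i},\qquad\text{where } R=H(1-\delta/2)\,b_1 .$$

Main species have $b_i/b_1=1+O(ru/w)=1+o(\delta)$. Also $ZM$ and $M/b_i$ are $o(\delta H)$. Therefore $\xi=(H_i-\mu_i)/\delta$ equals $(\tfrac12+o(1))H$.

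Apply Lemma 3 to this $\xi$, with $I_d=\{(m-d)N+1,\dots,(m-d+1)N\}$, and call the resulting integers $y_d$. Then $y_0=(\tfrac12+o(1))H$, so $H_i>y_0>\dots>y_m>0$ as required. The bracket in (3) is within $N^{-m}$ of $\mu_i$.

*The helper pendant edges.* Give each the positive integer length that puts its leaf at distance $H$ from the root. Let $Y$ be the sum of these lengths. Their total loss is $xY$.

*Optimal sets.* Every $Q_e$ is $1-o(1)$ under every choice of protected set. Adding a species $i$ to any set therefore gains $(1-o(1))b_iH$. This gain is $(3+o(1))wH$ for a helper and $(1+o(1))wH$ for a main species. By exchanging species, we see that every optimal set consists of all helpers and a set $S$ of exactly $\ell r$ main species. The loss of such a set is within $ZN^{-m}$ of

$$MF(S)+M\lambda_0+C+xY,\qquad\text{where } C=\sum_{i=1}^p\mu_i-R\ell r-M\rho_0 .$$

*The threshold.* The constant $C$ does not depend on $\lambda_0$. Choose $\lambda_0\in[1,2]$ so that $M\lambda_0+C+M\gamma/2$ is an integer, and let $\theta$ be this integer plus $xY$. We have $ZN^{-m}<M\gamma/2$. By Lemma 4, the minimum loss is less than $\theta$ if Vector Sum has a solution, and greater than $\theta$ otherwise.

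The number $D=\sum_e\lambda(e)-\theta$ is a multiple of $1/N$. Multiplying it and all lengths by $N$ makes it an integer. All numbers are polynomial in $V$, and $V\le n\le V^{O(1)}$. There are at most $k+4$ distinct values $b_i$. The three hardness claims now follow from Lemma 1.

*Unit lengths.* Subdivide every edge into edges of length 1. At each new vertex attach, by an edge of length 1, a species with $b_i=1/N$. The budget is unchanged, so every feasible set still has all $Q_e=1-o(1)$. A new species is no farther from the root than the original ones, and $1/N=o(w)$. It therefore gains less than any original species, and no optimal set contains it. The optimal expected PD is unchanged. ∎

Under ETH, the exponent of the algorithm in [12] is thus optimal up to a constant factor.

Theorem 1 is consistent with NAPX, whose running time on these instances is polynomial in $n$ and $1/\epsilon$. Values of $\mathbb E(PD\mid S)$ are multiples of $N^{-n}$, and they can be exponentially close even though the data are small. What the theorem excludes, unless P = NP, is an approximation scheme that is polynomial in $U$ and $\log(1/\epsilon)$.

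## 3 Tree Shape

Call an edge *heavy* if it has more than $\kappa=\kappa(\mathcal T)$ leaves below it, and *light* otherwise. The root edge is heavy, and pendant edges are light.

**Lemma 5.** *There are at most $\kappa$ heavy edges without a heavy child. Moreover, $n\le2\kappa^2h$.*

*Proof.* Such edges span disjoint clades with at least $\kappa+1$ leaves each, so there are at most $\kappa$ of them. Every heavy edge lies on the path from one of them to the root. Hence there are at most $\kappa h$ heavy edges. Each leaf lies below a light child of a heavy edge, and each such child has at most $\kappa$ leaves below it. ∎

### 3.1 An Exact Algorithm

In this subsection the $a_i$, $b_i$ and $c_i$ are unrestricted. The loss on a light edge has a small denominator, so we can record it exactly. For the heavy edges we use a parametric argument.

Cut the heavy edges into paths at every vertex that has two heavy child edges. By Lemma 5 there are fewer than $2\kappa$ paths. A heavy edge *owns* the species below its light children. It owns at most $2\kappa$ species, and every species has exactly one owner.

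A *run* is a sequence of consecutive edges on one path. Let $A$ be a subset of the species owned by a run, with cost at most $B$. The *label* of $A$ is the pair consisting of its cost and the loss, when $A$ is protected, on the light clades attached to the run. That loss is a multiple of $N^{-\kappa}$ and is at most $2nU$. Hence the number of possible labels is at most some $\Lambda=U^{O(\kappa)}$.

For an edge $e$ of the run, let $q_e(A)$ be the probability that all species owned by $e$ die out. Let $\psi_A$ be the composition of the maps

$$y\mapsto q_e(A)\,(y+\lambda(e)),$$

applied from the top edge of the run to the bottom edge. This is a nondecreasing affine map of $[0,\infty)$ into itself.

A family of sets *represents* the run if, for every attainable label and every $y\ge0$, it contains a set that minimizes $\psi_A(y)$ among all sets with that label.

**Lemma 6.** *A family that represents a given path can be computed in time $U^{O(\kappa\log n)}$.*

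*Proof.* For a single edge, take all subsets of cost at most $B$. There are at most $4^\kappa$ of them. Split a longer run into an upper and a lower half. Suppose that both halves have representing families with at most $P$ sets per label.

A set $A$ splits into an upper part $A_1$ and a lower part $A_2$. Their labels add, and $\psi_A=\psi_{A_2}\circ\psi_{A_1}$. Fix a label for each half, and let $E_1$ and $E_2$ be the lower envelopes of the corresponding maps. Each envelope is concave and nondecreasing, with at most $P$ linear pieces.

By monotonicity, the minimum of $\psi_A$ for this pair of labels is $E_2\circ E_1$. Since $E_1$ is monotone, each breakpoint of $E_2$ adds at most one breakpoint to those of $E_1$. So the composition has at most $2P$ pieces. Each piece is attained by the union of two stored sets, and we keep these unions.

A label of the whole run arises from at most $\Lambda$ pairs of labels. It therefore receives at most $2\Lambda P$ sets. The recursion has depth at most $\lceil\log_2n\rceil$, which gives at most $4^\kappa(2\Lambda)^{\lceil\log_2n\rceil}$ sets per label. All numbers involved are rationals with polynomially many bits. ∎

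**Theorem 2.** *NAP can be solved exactly in time $U^{O(\kappa^2\log n)}$. On caterpillars it can be solved in pseudopolynomial time.*

*Proof.* Consider one path, and fix the choices for all species that it does not own. As a function of the set $A$ chosen on this path, the total loss has the form

$$\text{constant}+(\text{loss on the attached light clades})+q\,\psi_A(y).$$

Here $q$ is the probability that all species below the heavy children of the path's lowest edge die out, and $q=1$ if there are none. The number $y$ is a sum over the edges $f$ above the path. The term for $f$ is $\lambda(f)$ times the probability that the species of $C_f$ outside the path's top clade die out. Both $q$ and $y$ are non-negative and independent of $A$.

We may therefore replace $A$ by a member of the representing family, without changing the cost or increasing the loss. Doing this for each path in turn shows that some optimal set is a union of one member from each family. There are fewer than $2\kappa$ families, and we try all combinations.

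In a caterpillar, $\kappa=1$ and there is a single path, for which $y=0$. Scan this path from the top. For each label, keep only one set that minimizes $\psi_A(0)$ on the part scanned so far. This is safe because the remaining maps are nondecreasing. There are $U^{O(1)}$ labels, and at most four choices at each edge. ∎

### 3.2 Hardness on Every Broad Shape

The construction of Section 2.3 needs long paths, which a balanced tree does not have. We now show that the digits of Lemma 3 can also be stored in disjoint clades. Lemma 2(i) then forces these clades to switch together.

**Lemma 7.** *Given a Vector Sum instance and any shape with $\kappa\ge3456V^3$, one can construct in polynomial time a NAP instance on that shape with the following properties.*

- *It has unit costs, $a_i=0$, non-negative lengths, and numerical data bounded by a polynomial in $V$.*
- *If the Vector Sum instance has a solution, then one can be read off from any optimal set.*

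*Proof.* Note that $3456V^3=2(3r)^3$. At least half of the $\kappa$ disjoint large clades lie strictly below one child $e^*$ of the root edge. Choose $\ell$ of them, and call their top edges $g_1,\dots,g_\ell$.

*Placing the species.* We place $X_j$ and some helpers below $g_j$. We also choose non-pendant *digit edges* $e_{j,0},\dots,e_{j,m}$ strictly below $g_j$, so that $e_{j,d}$ has exactly $d$ helpers and exactly one main species below it. That main species must be a type 0 member of $\mathrm{On}_j$. There are at least $r-V\ge m+1$ such members.

By Lemma 5, applied to the clade of $g_j$, this clade has height at least $3r$ or breadth at least $3r$.

- In the first case, take a path with at least $3r$ non-pendant edges, and use its lowest $m+1$ non-pendant edges as digit edges, numbered from the bottom. Put one type 0 species below $e_{j,0}$. For each $d\ge1$, put one helper in $C_{e_{j,d}}\setminus C_{e_{j,d-1}}$.
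- In the second case, take the top edges of $m+1$ of the $3r$ disjoint large clades. Put one type 0 species and $d$ helpers below $e_{j,d}$.

In both cases at least $2r$ leaves of the clade lie below no digit edge. We place the rest of $X_j$ on them. Every leaf of the tree that is still unused becomes a *filler*, with $b_i=1/N$. The budget is $\ell r$ plus the number of helpers.

*Initial lengths.* Let $n_j$ be the number of helpers below $g_j$. Put $P_j=x^{n_j}e^{-\tau}$ and $P=x^{n_1+\dots+n_\ell}e^{-W^*}$. All these numbers are $1-o(1)$.

Set $\lambda(e^*)=1$ and $\lambda(g_j)=M$. The pendant edge of a helper has length $N^3$. The pendant edge of $i\in X_j$ has length $\lceil M(1-P_j\omega_i)/b_i\rceil$. For now, all other lengths are zero.

Suppose that we protect all helpers and a set $S$ of $\ell r$ main species. Let $L_j(A)$ be the loss in the clade of $g_j$ when $S\cap X_j=A$, and put

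$$\Psi_j(A)=L_j(A)+M|A|-P\,\omega(A).$$

Applying (1) to $e^*$ shows that the total loss is

$$\text{constant}+P\,\varphi(\omega(S)-W^*)+\sum_{j=1}^\ell\Psi_j(S\cap X_j).\tag{4}$$

This identity remains valid when we change lengths below the $g_j$. With the initial lengths, applying (1) to $g_j$ gives

$$\Psi_j(A)=\text{constant}+MP_j\,\varphi(\omega(A)-\tau)+O(Z),\tag{5}$$

where the error comes from rounding the pendant lengths.

*Balancing the two choices.* By (5) and Lemma 2(i), the difference $\Psi_j(\mathrm{On}_j)-\Psi_j(\mathrm{Off}_j)$ is $O(M\nu^2)$. Put $\Delta=MZ^{-25}$ and $b=1-\pi_0/N$. Shorten the pendant edge of one type 0 species of $\mathrm{On}_j$ by $\Delta$. This adds $b\Delta$ to the difference, which becomes $b\xi$ for some $\xi=(1+o(1))\Delta$.

Giving the digit edges lengths $z_0,\dots,z_m$ lowers the difference by exactly $b\sum_dz_dx^d$. Choose these lengths by Lemma 3, with $I_d=\{1,\dots,N\}$. Since $mN=o(\Delta)$, we have $z_0=(1+o(1))\Delta>0$. Now

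$$|\Psi_j(\mathrm{On}_j)-\Psi_j(\mathrm{Off}_j)|\le N^{-m}.$$

These changes alter every value of $\Psi_j$ by $O(\Delta)=o(Mu^2)$. By (5) and Lemma 2(i), every other $A\subseteq X_j$ therefore satisfies $\Psi_j(A)\ge\Psi_j(\mathrm{Off}_j)+1$.

*Optimal sets.* Whatever else is protected, adding a helper gains at least $\delta N^3$. Adding a main species gains between $M/2$ and $2M$, and adding a filler gains at most $2N$. So every optimal set has the form assumed in (4).

Subtract from (4) its constant and $\sum_j\Psi_j(\mathrm{Off}_j)$. What remains is

- at most $\ell N^{-m}$ if $S=S_J$ for a solution $J$;
- at least $N^{-2V}/4-\ell N^{-m}$ for every other regular $S$, by Lemma 2(ii);
- at least $1-\ell N^{-m}$ if $S$ is not regular.

Since $m=2V+1$ and $8\ell<N$, the first bound is smaller than the other two. Hence, if a solution exists, the main species of every optimal set form $S_J$ for a solution $J$. ∎

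### 3.3 Classification and Random Trees

**Theorem 3.** *Let $\mathcal T_2,\mathcal T_3,\dots$ be shapes, where $\mathcal T_n$ has $n$ leaves and can be constructed in time polynomial in $n$. Consider the task of finding an optimal set for NAP instances on these shapes, with lengths of zero allowed.*

*(i) If $\kappa(\mathcal T_n)\le(\log n)^{O(1)}$, there is a quasi-polynomial algorithm.*

*(ii) If $\kappa(\mathcal T_n)\ge(\log n)^{\omega(1)}$, there is no quasi-polynomial algorithm unless ETH fails.*

*(iii) If $\kappa(\mathcal T_n)\ge n^{\Omega(1)}$, the task is strongly NP-hard. This holds in particular if the height of $\mathcal T_n$ is at most $n^{1-\Omega(1)}$.*

*Parts (ii) and (iii) hold even with unit costs and $a_i=0$.*

*Proof.* Part (i) follows from Theorem 2.

For the other parts, take a Vector Sum instance, find the least $n$ with $\kappa(\mathcal T_n)\ge3456V^3$, and apply Lemma 7. The resulting instance has $U\le n^{O(1)}$, and an optimal set for it decides Vector Sum.

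In case (ii), $\log n=V^{o(1)}$. A quasi-polynomial algorithm would then solve Vector Sum in time $2^{V^{o(1)}}$. As Vector Sum is NP-hard, this contradicts ETH. In case (iii), $n$ is polynomial in $V$. The statement about height follows from Lemma 5. ∎

Under the Yule–Harding model the expected height is $O(\log n)$ [5], which is why NAPX is faster on such trees [10]. For exact solution, the same fact puts these shapes on the hard side.

**Corollary 1.** *Suppose that a pseudopolynomial algorithm has the following property for all large $n$: with probability at least $1/2$ over a Yule–Harding shape with $n$ leaves, it solves every unit-cost instance on that shape, with lengths of zero allowed. Then NP = RP.*

*Proof.* By Markov's inequality and Lemma 5, $\kappa\ge n^{1/3}$ with probability $1-o(1)$. Given a Vector Sum instance, sample a shape with a sufficiently large $n=O(V^9)$. Apply Lemma 7, run the algorithm, and accept if its output encodes a solution. This never accepts a no-instance, and it accepts a yes-instance with probability at least $1/3$. ∎

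## 4 Conclusion

Unless P = NP, the pseudopolynomial algorithm for guaranteed survival cannot be extended to the general Noah's Ark Problem, even with equal costs on fully resolved ultrametric trees. The reason is that a tree can assemble numbers of very high precision from data of low precision. Doing so in a way that creates hardness takes many disjoint large clades. With few such clades, NAP has a quasi-polynomial exact algorithm. With many, and with zero lengths allowed, it is hard however they are arranged.

These are worst-case results about exact optimization. Our polynomial bounds have large degree, and the hard instances turn on tiny differences in expected diversity, so they are no obstacle to approximation.

Two questions remain. Theorem 1 uses positive lengths on one family of shapes, whereas Lemma 7 uses zero lengths on arbitrary broad shapes. Is NAP strongly NP-hard on balanced binary trees whose lengths are all positive? And does bounded breadth suffice for a pseudopolynomial algorithm?
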